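# FLAT AND CONSTANT-CURVATURE ROTATION COORDINATES ON THE TWO-SPHERE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A rotation-coordinate density estimator lifts spherical data through a section of $SO(3)\to\mathbb S^2$. The Euler-angle section has a flat image, and we ask which other sections do. We prove that a section which is smooth outside a finite set is flat if and only if it commutes with the rotations about one axis. Nothing is assumed at the exceptional points. The leading variance of the resulting estimator is at least that of the Euler-angle estimator with the same axis and bandwidth. In the same class of sections, with $SO(3)$ normalized to curvature $1/4$, a constant curvature $\kappa$ occurs exactly when $0\le\kappa\le1/4$. We determine all examples with $\kappa=1/4$ and all real-analytic examples with $0<\kappa<1/4$. We also show that no smooth section over a neighbourhood of a closed hemisphere is flat.

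**Keywords.** Directional statistics, rotation coordinates, flat surfaces, isolated singularities, sine-Gordon equation.

**2020 Mathematics Subject Classification.** Primary 53C42; Secondary 62G07, 62R30

## 1. INTRODUCTION

Intrinsic kernel estimators on a Riemannian manifold correct the kernel by the volume density in normal coordinates [13]. On a surface, this correction is trivial exactly when the metric is flat. It depends on the distance alone exactly when the curvature is constant. Djaouani and Djerfi [5] recently lifted spherical data to $SO(3)$ by the section $R_z(\phi)R_x(\theta)$ and observed that the lifted surface is flat. Their estimator is therefore locally Euclidean, but its variance contains a factor $1/\sin\theta$ that blows up at two antipodal poles.

The local geometry behind this observation is well understood. Flat surfaces in $\mathbb S^3$, the double cover of $SO(3)$, depend on two arbitrary functions of one variable [12, 14]. Other constant curvatures below the ambient one are governed by the sine-Gordon equation [3]. The closest work we know is that of Yampolsky [15], who views a unit vector field as a surface in the unit tangent bundle. He determined the totally geodesic fields on $\mathbb S^2$ and showed that every local geodesic field on $\mathbb S^2$ is flat. Sections with poles have also been studied for their area [1]. For isolated singularities of surfaces with positive extrinsic curvature, where the equation is elliptic, see [8, 9]. Singularities in the hyperbolic case are constructed in [2].

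The present paper asks whether another section could keep the flat geometry while having one pole, several poles, or two poles placed close together, away from the data. We have not found this global question in the literature. Classical rigidity theorems do not apply, because the surface may be incomplete and may spiral, form cones or become vertical at a pole.

We prove the following results, with $SO(3)$ normalized to curvature $1/4$.

- A smooth section with finitely many poles is flat if and only if it is axially symmetric (Theorem 4.5). Among these, the section of [5] minimizes the leading variance at every point, for a given axis and bandwidth (Corollary 4.6).
- Every smooth section over a neighbourhood of a closed hemisphere has positive curvature somewhere (Proposition 2.1).
- A smooth section with finitely many poles can have constant curvature $\kappa$ exactly when $0\le\kappa\le1/4$. For $\kappa=1/4$ it is the minimal-rotation section (Theorems 4.5 and 5.1, with the examples of Section 2).
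- For $0<\kappa<1/4$, every real-analytic example belongs to one explicit spiral family (Theorem 5.2).

Analyticity is used only for the last statement. The main new tool is Lemma 4.4, which finds an infinite strip of asymptotic curves that avoids all poles. Such a strip is what the argument of Hilbert and Holmgren [10, 11] ordinarily obtains from completeness.

Section 2 introduces the geometry and the examples, and Section 3 the estimator. Sections 4 and 5 treat nonpositive and positive curvature. Section 6 concludes.

## 2. GEOMETRIC FRAMEWORK

For $w\in\mathbb R^3$, let $\hat w$ be the matrix of $y\mapsto w\times y$. We identify the tangent vector $\hat wR$ of $SO(3)$ with $w$ and give it length $|w|$. This metric is half that of [5]. It has curvature $1/4$, and its geodesics are $t\mapsto e^{t\hat w}R$. Along a curve with velocity $w$, the covariant derivative of $y$ is $\dot y-\frac12w\times y$.

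A *section* over an open set $\Omega\subset\mathbb S^2$ is a smooth map $s:\Omega\to SO(3)$ with $s(x)e_3=x$. It has *finitely many poles* if $\Omega=\mathbb S^2\setminus P$ with $P$ finite. Two sections are *equivalent* if, on their common domain, one has the form $Qs(Q^{-1}x)R_z(\psi_0)$, where $s$ is the other, $Q\in SO(3)$ and $\psi_0\in\mathbb R$.

Write $ds\,s^{-1}=\hat\varpi$, so that $\varpi(Y)\times x=Y$. The surface $\Sigma=s(\Omega)$ has a unique unit normal $\nu$ with
$$c:=\langle\nu,x\rangle>0 .$$
Let $S$, $\kappa$ and $dA$ be its shape operator, Gaussian curvature and area element, and let $d\sigma$ be spherical area. Then
$$d\nu=\tfrac12\varpi\times\nu-S\varpi,\qquad \kappa=\tfrac14+\det S,\qquad d\sigma=c\,dA,\qquad \nu^*d\sigma=\kappa\,dA. \tag{2.1}$$
The normal determines $\varpi$. Hence two sections with the same normal on a connected open set differ there by a constant right factor $R_z(\psi_0)$.

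As in [5], let $R_x,R_z$ be the rotations about the first and third axes, and put $F(\theta,\phi)=R_z(\phi)R_x(\theta)e_3$. The section
$$s(F(\theta,\phi))=R_z(\phi)R_x(\theta)R_z(\chi(\theta,\phi))$$
induces the metric $d\theta^2+\sin^2\theta\,d\phi^2+(d\chi+\cos\theta\,d\phi)^2$. Two helicoidal families will appear.

**Axial sections.** Let $s^\psi$ correspond to $\chi=\psi(\theta)$, where $\psi$ is any smooth function on $(0,\pi)$. Its metric
$$(d\phi+\psi'\cos\theta\,d\theta)^2+(1+\psi'^2\sin^2\theta)\,d\theta^2 \tag{2.2}$$
is flat. It commutes with all $R_z(\phi)$, so it has no limit at $\pm e_3$. The section of [5] is the case $\psi=0$.

**Spiral sections.** For $\lambda\in\mathbb R$, let $s_\lambda$ correspond to $\chi=-\phi+2\lambda\operatorname{artanh}(\sin\frac\theta2)$. Its metric is
$$(1+\lambda^2)\,d\theta^2+4\sin^2\tfrac\theta2\,\Big(d\phi-\frac{\lambda\,d\theta}{2\cos(\theta/2)}\Big)^2,\qquad\text{so}\qquad \kappa=\frac1{4(1+\lambda^2)} .$$
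Thus every $\kappa\in(0,1/4]$ occurs. The *minimal-rotation section* $s_0$ is totally geodesic, with the single pole $-e_3$ and normal $(x+e_3)/|x+e_3|$. Consequently, on any connected open set,
$$\nu=\frac{x-p}{|x-p|}\ \text{ for a fixed }p\in\mathbb S^2\quad\Longrightarrow\quad s\text{ is equivalent to }s_0. \tag{2.3}$$

The *mirror image* of $s$ is $x\mapsto\varrho s(\varrho x)\varrho$, with $\varrho=\operatorname{diag}(-1,1,1)$. It exchanges $s_\lambda$ and $s_{-\lambda}$.

Our first obstruction needs no assumption on the singular set.

**Proposition 2.1.** *A section defined near a closed hemisphere has $\kappa>0$ at some point of that hemisphere.*

*Proof.* Take the upper hemisphere. Since $c>0$, we have $\nu\ne-e_3$ on it. For $x$ on the equator, the segment from $x$ to $\nu(x)$ misses the vertical axis. So the image of the equator under $\nu$ winds once around this axis.

Choose a smooth nondecreasing $\beta(\theta)$ that vanishes near $0$ and equals $1$ on this image and near $\pi$. The form $\beta\,d\phi$ is smooth off $-e_3$. Stokes' theorem and (2.1) give
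$$2\pi=\int\Big(\frac{\beta'}{\sin\theta}\circ\nu\Big)\,\kappa\,dA ,$$
where the integral is over the hemisphere. The weight is nonnegative. $\square$

An open hemisphere does carry a flat section: take an axial one with both poles on the boundary.

## 3. STATISTICAL MODEL AND ESTIMATOR

Let $X_1,\dots,X_n$ be independent, with density $f\in C^2(\mathbb S^2)$. By (2.1), the points $s(X_i)$ have density $g=cf$ on $\Sigma$. Let $K$ be a bounded, compactly supported kernel, and put
$$m_0=\int_{\mathbb R^2}K(|y|)\,dy>0,\qquad m_2=\int_{\mathbb R^2}y_1^2K(|y|)\,dy,\qquad R(K)=\int_{\mathbb R^2}K(|y|)^2\,dy.$$
With $d$ the distance of $SO(3)$, define
$$\hat g_h(x)=\frac1{nh^2m_0}\sum_{i=1}^nK\Big(\frac{d(s(X_i),s(x))}h\Big),\qquad \hat f_h=\frac{\hat g_h}{c}.$$
For the axial section with $\psi=0$, this is the original estimator of [5] with bandwidth $\sqrt2h$. The following expansions are of a standard type; compare [4].

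**Proposition 3.1.** *Let $H=\frac12\operatorname{tr}S$. At a fixed $x\in\Omega$, as $h\to0$,*
$$\mathbb E\hat g_h=g+\frac{h^2m_2}{2m_0}\Big[\Delta_\Sigma g+\big(H^2-\kappa+\tfrac1{12}\big)g\Big]+o(h^2),$$
$$\operatorname{Var}\hat f_h=\frac{R(K)}{nh^2m_0^2}\,\frac fc+o\Big(\frac1{nh^2}\Big).$$

*Proof.* The projection to $\mathbb S^2$ does not increase distances, so only points near $x$ contribute. In geodesic polar coordinates $(r,y)$ on $\Sigma$, with $|y|=1$, the ambient distance is $\rho=r-\frac1{24}\langle Sy,y\rangle^2r^3+O(r^4)$. Therefore
$$dA=\Big(1+\tfrac16\big(\langle Sy,y\rangle^2-\kappa\big)\rho^2+O(\rho^3)\Big)\rho\,d\rho\,dy .$$
The circular mean of $\langle Sy,y\rangle^2$ is $\frac32H^2-\frac12\det S$. Taylor expansion of $g$ gives the mean. The same computation with $K^2$ gives the variance. $\square$

For the section of [5], $H=\kappa=0$. The remaining term $g/12$ is absent from [5, Theorem 4.2], which drops the quartic part of the squared distance. The rates there are unaffected.

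## 4. FLAT AND NEGATIVELY CURVED SECTIONS

Throughout this section, $s$ has finitely many poles and constant curvature $\kappa=\frac14-\tau^2$, with $\tau>0$. Put
$$a=\tau-\tfrac12,\qquad b=\tau+\tfrac12,\qquad\text{so that}\qquad ab=-\kappa,\quad b-a=1.$$

### 4.1. Asymptotic nets

At each point, choose unit vectors $\xi,\eta\perp\nu$ with
$$S\xi=\tau\,\nu\times\xi,\qquad S\eta=-\tau\,\nu\times\eta,\qquad \xi\times\eta=\sin\omega\;\nu,$$
where $\omega\in(0,\pi)$ is the angle between them. The pair is unique up to a common sign. These choices form a double cover $M\to\Omega$, which carries vector fields $U,V$ with $\varpi(U)=\xi$ and $\varpi(V)=\eta$.

The Codazzi equation gives the classical relations $\nabla_UV=\nabla_VU=0$ on $\Sigma$ [14]. In particular, $U$ and $V$ commute. In their flow parameters $(u,v)$, with $G=s(x)$, we obtain
$$
\begin{aligned}
G_u&=\hat\xi G, & \xi_u&=-\omega_u\,\nu\times\xi, & \eta_u&=b\sin\omega\;\nu, & \nu_u&=b\,\xi\times\nu,\\
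G_v&=\hat\eta G, & \xi_v&=a\sin\omega\;\nu, & \eta_v&=\omega_v\,\nu\times\eta, & \nu_v&=-a\,\eta\times\nu,
\end{aligned}\tag{4.1}
$$
$$\omega_{uv}=-\kappa\sin\omega. \tag{4.2}$$

We call a *net* any smooth solution of (4.1)–(4.2) with $\xi,\nu$ orthonormal and $\eta=\cos\omega\,\xi+\sin\omega\,\nu\times\xi$. For a net we put $x=Ge_3$ and $c=\langle\nu,x\rangle$, and we impose no sign on $c$ or $\sin\omega$. Every net satisfies
$$x_u=\xi\times x,\qquad x_v=\eta\times x,\qquad x_u\times x_v=c\sin\omega\;x, \tag{4.3}$$
$$c_u=-a\langle\nu,x_u\rangle,\qquad c_v=b\langle\nu,x_v\rangle, \tag{4.4}$$
$$\langle\xi,x\rangle_v=bc\sin\omega,\qquad \langle\eta,x\rangle_u=ac\sin\omega. \tag{4.5}$$

We use the classical solvability of the Goursat problem. Smooth values of $\omega$ on a horizontal and a vertical segment that meet determine a unique smooth solution of (4.2) on the rectangle they span. This follows by Picard iteration, since the sine is globally Lipschitz. Analytic data give an analytic solution. Solutions are also determined locally by Cauchy data on a curve that is nowhere horizontal or vertical.

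Equation (4.2) is the compatibility condition of (4.1). Thus $\omega$, together with $(G,\xi,\nu)$ at one point, determines a net on the whole rectangle.

**Lemma 4.1.** *Let a net be given on $I\times[v_0,T)$, with $I$ a compact interval and $T<\infty$. Then $x$, $\xi$, $\nu$ and $\omega_u$ converge uniformly as $v\uparrow T$. If the limit curve $x(\cdot,T)$ lies in $P$, then $\omega_u\to0$.*

*Proof.* The four quantities have bounded $v$-derivatives. It follows that $x_u$ and $\xi_u$ also converge uniformly. A limit curve in $P$ is a constant $p$. Then $\xi(\cdot,T)=\pm p$ by (4.3), so $|\omega_u|=|\xi_u|\to0$. $\square$

The next lemma is the argument of Hilbert and Holmgren.

**Lemma 4.2.** *If $\kappa\ne0$ and a solution of (4.2) on $I\times[0,\infty)$ takes values in $[0,\pi]$, then $\kappa\omega_u\ge0$.*

*Proof.* Otherwise $\kappa\omega_u\le-\delta<0$ on a horizontal segment. This persists above the segment, because $(\kappa\omega_u)_v\le0$. Above its middle third, $\omega$ therefore stays away from $0$ and $\pi$. By (4.2), $|\omega_u|$ grows linearly in $v$ there, which contradicts $0\le\omega\le\pi$. $\square$

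**Lemma 4.3.** *Along every $V$-orbit in $M$, $\int c\sin\omega\,dv\le2/b$. The orbit meets each short compact $U$-arc finitely often. If it exists for all positive times, its projection approaches $P$.*

*Proof.* The bound follows from (4.5) and $|\langle\xi,x\rangle|\le1$. Hence the orbit spends finite time in every compact subset of $M$. Each crossing of the arc takes a fixed positive time in a compact flow box, which gives the second claim. The third follows because $|x_v|\le1$. $\square$

### 4.2. Avoiding the poles

An open set of asymptotic curves can run into a conical pole. For $\kappa\le0$, we show that this cannot happen in the direction selected by the sign of $U\omega$.

**Lemma 4.4.** *Suppose that $\kappa\le0$ and $U\omega\not\equiv0$. Then there is a compact $U$-arc on which $U\omega>0$ and whose $V$-orbits all exist for every positive time.*

*Proof.* The deck transformation reverses $U$ and preserves $\omega$. So there is a short $U$-arc $\gamma(u)$ on which $\omega_u\ge\delta>0$. By (4.2), this inequality persists along the forward $V$-orbits.

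Let $L(u)\in(0,\infty]$ be the lifetime of the orbit of $\gamma(u)$. The function $L$ is lower semicontinuous. When $L(u)<\infty$, the projected orbit converges to a pole.

*Step 1: $L$ has only finitely many finite interior local minima.* Let $u^*$ be one, put $T=L(u^*)$, and choose a compact interval $I$ around $u^*$ on which $L\ge T$. By Lemma 4.1, $L(u_0)>T$ for some $u_0\in I$. The Goursat problem with data on $\gamma$ and on this orbit extends the net to $I\times[0,T+\varepsilon]$.

At $z=(u^*,T)$ we have $x(z)=p\in P$. Since $\omega$ is strictly increasing on $I\times\{T\}$, we have $0<\omega(z)<\pi$.

We claim that $c(z)>0$. If $a=0$, then $c(z)=c(u_0,T)>0$ by (4.4). Suppose that $a>0$ and $c(z)=0$. Since $c\ge0$ on $I\times[0,T]$, at $z$ we have
$$c_u=0,\qquad c_{uu}\ge0,\qquad c_v\le0 .$$
The conditions $c=c_u=0$ make $x$ orthogonal to $\nu$ and to $\nu\times\xi$. So $x=\epsilon\xi$ with $\epsilon=\pm1$. Then (4.1) and (4.4) give
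$$c_{uu}=-\epsilon a\omega_u,\qquad c_v=-\epsilon b\sin\omega .$$
Their product is positive, a contradiction. This proves the claim.

By (4.3), $x$ is a local diffeomorphism at $z$. The image $W$ of a small half-disc in $\{v<T\}$ is a half-neighbourhood of $p$. Its tangent cone is the open half-plane
$$\Pi=\{\alpha x_u(z)+\beta x_v(z):\ \beta<0\}\subset T_p\mathbb S^2 .$$

Suppose that a second local minimum gives $z',W',\Pi'$ at the same pole, with $\Pi\cap\Pi'\neq\emptyset$. Approaching $p$ within $W\cap W'$ shows that the pairs $(x_u,x_v)$ at $z$ and $z'$ agree up to a common sign. The sign is positive, since otherwise $\Pi'=-\Pi$. The second projected orbit therefore ends inside $W$. There it follows a line $u=\text{const}$, and this line is $u=u^*$ because the orbit tends to $p$. So the two orbits have the same projection.

At most two open half-planes can be pairwise disjoint. Hence only finitely many orbits arise, and Lemma 4.3 completes the step.

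*Step 2: $L$ is not finite and strictly monotone on any interval.* Suppose that it is. Solve the Goursat problem using the orbit at the endpoint where $L$ is largest. The resulting net agrees with the flow below the graph of $L$, and it is smooth near each point $z(u)=(u,L(u))$ with $u$ interior. Near a continuity point of $L$, all the points $x(z(u))$ equal a single pole $p$. Restrict to such a neighbourhood.

Let $E$ be the set where $L$ has a finite derivative. It has full measure, by Lebesgue's theorem. If a smooth function $\Phi$ is such that $\Phi\circ z$ is locally constant on $E$, then
$$\Phi_u+L'\Phi_v=0\quad\text{on }z(E). \tag{4.6}$$

Taking $\Phi=x$ shows that $\xi+L'\eta$ is parallel to $p$. This vector is nonzero. Indeed, if $L$ increases, a horizontal segment to the right of $z(u)$ lies below the graph. As $\omega_u>0$, this gives $\omega(z(u))<\pi$, so $\eta\ne-\xi$. If $L$ decreases, the segment to the left gives $\eta\ne\xi$. Thus $p\perp\nu$, that is, $c=0$ on $z(E)$.

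Now take $\Phi=c$. From (4.4) and $L'x_v=-x_u$ we obtain $(a+b)\langle\nu,x_u\rangle=0$. Since $a+b=2\tau>0$, it follows that $\xi=\pm p$ on $z(E)$.

Finally, take $\Phi=\xi$. The component of (4.6) along $\nu\times\xi$ reads $\omega_u=0$, a contradiction.

*Step 3.* Shrink $\gamma$ so that $L$ has no finite local minimum. By lower semicontinuity, whenever $u<u'<u''$,
$$L(u')=\infty\quad\text{or}\quad L(u')>\min\{L(u),L(u'')\}.$$
If $L$ is infinite at two points, it is infinite between them, and we are done. Otherwise $L$ is finite and strictly quasi-concave on a subinterval. It is then strictly monotone on a smaller one, contrary to Step 2. $\square$

### 4.3. Classification and related consequences

**Theorem 4.5.** *A smooth section with finitely many poles cannot have constant negative curvature. It is flat if and only if it is equivalent to an axial section $s^\psi$. In that case it has exactly two non-removable poles, and they are antipodal.*

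*Proof.* If $\kappa<0$, then $U\omega\not\equiv0$ by (4.2). The half-strip supplied by Lemma 4.4 contradicts Lemma 4.2.

Let $\kappa=0$, so that $a=0$, and suppose that $U\omega\not\equiv0$. On the half-strip $I\times[0,\infty)$ of Lemma 4.4, the quantities $\xi$ and $\omega_u>0$ depend only on $u$, while $c$ depends only on $v$. Each curve $x(\cdot,v)$ solves the same linear equation
$$y'=\xi(u)\times y .$$
Since $\xi$ is not constant, no unit solution is constant, and so none lies in $P$. The unit solutions form a compact family. Hence there is $r>0$ such that each of them reaches distance at least $r$ from $P$.

The function $c$ has a positive minimum on $\{\operatorname{dist}(\cdot,P)\ge r\}$. It is therefore bounded below on the entire half-strip. Above the midpoint of $I$, $\sin\omega$ is also bounded below. This contradicts Lemma 4.3.

Thus $U\omega\equiv0$, and (4.1) shows that $\xi$ is locally constant. As $\Omega$ is connected, an equivalence makes $\xi=\pm e_3$ everywhere. Then $\varpi(e_3\times x)=e_3$, so
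$$s(R_z(\phi)x)=R_z(\phi)s(x)$$
on every parallel that avoids $P$. Define $\psi$ from the values of $s$ on an open meridian that avoids $P$. Then $s=s^\psi$ on these parallels, and by continuity on all of $\Omega$. The converse is (2.2). $\square$

This identifies the statistical cost of flatness.

**Corollary 4.6.** *For a flat section with finitely many poles, let $\theta$ be the colatitude from its axis. The variance factor in Proposition 3.1 satisfies*
$$\frac1c=\sqrt{\frac1{\sin^2\theta}+\psi'(\theta)^2}\ \ge\ \frac1{\sin\theta}.$$
*Equality holds everywhere exactly for the sections equivalent to that of [5].*

*Proof.* Apply Theorem 4.5 and compute $dA/d\sigma$ from (2.2). $\square$

**Remark 4.7.** Theorem 4.5 fails if the poles are replaced by arbitrarily small caps. Take a smooth closed unit-speed curve $N(u)$, close to the equator in $C^2$, which bisects the area and is not a great circle. Its holonomy is trivial. So there is a periodic frame $A(u)$, close to $R_z(u)$, with $Ae_2=N$ and with $Ae_1,Ae_3$ parallel along $N$.

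The surface $A(u)R_x(\theta)$ has a metric of the form $du^2+2q(u)\,du\,d\theta+d\theta^2$, which is flat. Being a small perturbation of the section of [5], it defines a section outside two small polar caps. Its normal $\pm N$ does not lie on a great circle, so it is not axial.

## 5. POSITIVELY CURVED SECTIONS

### 5.1. Curvature at least 1/4

Here we compare the section with geodesics of $SO(3)$, which project to circles.

**Theorem 5.1.** *Let $s$ be a smooth section with finitely many poles. It cannot satisfy $\kappa>1/4$ everywhere. If $\kappa\equiv1/4$, it is equivalent to $s_0$.*

*Proof.* Suppose first that $\kappa>1/4$. Then $S$ is definite, with constant sign. Fix $x_0\in\Omega$ and a unit vector $w\perp\nu(x_0)$, and suppose that the circle $x(t)=e^{t\hat w}x_0$ avoids $P$.

Along this circle, $\varpi(\dot x)=w+q(t)x$, where $q$ is periodic and $q(0)=0$. Differentiating $\langle w+qx,\nu\rangle=0$ gives
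$$c\,\dot q=\langle Sw,w\rangle\quad\text{at every zero of }q.$$
A periodic function cannot cross all its zeros in the same direction. So every such circle meets $P$.

One pole $p$ must then satisfy $\langle w,x_0-p\rangle=0$ for two independent $w$. This gives $\nu(x_0)=(x_0-p)/|x_0-p|$. By Baire's theorem, the same $p$ works on an open set. There (2.3) gives $\kappa=1/4$, a contradiction.

Now let $\kappa\equiv1/4$, and suppose that $S\not\equiv0$. We use the classical structure of developable surfaces [7, 14]. Where $S\neq0$, its kernel integrates to ambient geodesics, called rulings. Along a ruling, $\nu$ is parallel, and the nonzero principal curvature $k$ satisfies $(1/k)''+\frac14(1/k)=0$. Thus $k$ cannot tend to zero, and a ruling has length at most $2\pi$. Each maximal ruling therefore projects to a circular arc with both ends in $P$.

Take a local one-parameter family of rulings, with unit directions $w(r)$ and projected circles $C_r$. After shrinking the parameter interval, $C_r\cap P$ is independent of $r$. Let $p$ belong to this set. We claim that all $w(r)$ are orthogonal to a fixed vector $\zeta\ne0$.

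If there is a second common pole $p'$, take $\zeta=p-p'$. Otherwise the sets $C_r\setminus\{p\}$ are whole projected rulings, so any two are equal or disjoint. The circles are then tangent at $p$, and we take $\zeta$ to be their common tangent.

Write the geodesics containing the rulings as $e^{t\hat w(r)}B(r)$, with $B(r)e_3=p$. Then $B'=q(r)\hat pB$ for a scalar $q$. If $q\equiv0$, the rulings lie in the totally geodesic plane $\{e^{\hat w}B:w\perp\zeta\}$, contradicting $S\ne0$.

So we may assume that $q\neq0$ throughout. Along a ruling, $\nu=e^{t\hat w/2}\nu_0$ with $\nu_0\perp w$. Its inner product with the variation field of the family is analytic in $t$ and vanishes on an interval. Evaluation at $t=0$ gives $\nu_0\perp p$. Hence
$$\nu\ \parallel\ e^{t\hat w/2}(w\times p)\ \parallel\ e^{t\hat w}p-p=x-p .$$
By (2.3), $S=0$ on an open set filled by these rulings, again a contradiction.

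Thus $S\equiv0$, the case described locally in [15]. Equation (2.1) now gives $d(x-2c\nu)=0$. So $x-2c\nu$ is a constant unit vector $p$, and (2.3) applies on $\Omega$. $\square$

### 5.2. Intermediate curvature

We return to the notation of Section 4, now with $a<0<b$.

**Theorem 5.2.** *A real-analytic section with finitely many poles and constant curvature $\kappa\in(0,1/4)$ is equivalent to $s_\lambda$, for one of the two values of $\lambda$ with $4\kappa(1+\lambda^2)=1$.*

*Proof. Step 1: the shape of the parameter domain.* Continue the net of a small flow box analytically to the largest possible open rectangle $I\times J$. By the Goursat problem, $I$ and $J$ are the maximal intervals of continuation of $\omega$ along any horizontal and any vertical line.

Let $Z=x^{-1}(P)$, and let $D$ be the component of its complement that contains the box. On $D$, the identity theorem shows that $G$, $\nu$ and $\omega$ are those of the section at $x$. So the net parametrizes the flows of $U$ and $V$ there.

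The proper analytic set $Z$ is a locally finite union of points and analytic arcs. Along an arc, $w=\dot u\xi+\dot v\eta$ is parallel to $x$. If $w\equiv0$, the arc either has slope $-1$ with $\eta=\xi$, or has slope $1$ with $\eta=-\xi$. We call such an arc *conical*.

Otherwise $c=0$ along the arc. The equations $\dot x=0$ and $\dot c=0$, with (4.4), then give $\dot u\,x_u=\dot v\,x_v=0$. If $\dot u\dot v\ne0$ on a subarc, then $\xi,\eta\in\{\pm x\}$ are constant on it. By (4.1), $\sin\omega=\omega_u=\omega_v=0$ there. Cauchy uniqueness makes $\omega$ a constant multiple of $\pi$, which is impossible.

Every arc is therefore horizontal, vertical or conical. By analyticity, it extends within $Z$ to a straight line across the rectangle. Consequently $D$ is a convex open set $D'$ with a discrete set removed. We shall use the fact that
$$\omega_u\to0\ \text{ at every finite horizontal side of }D'. \tag{5.1}$$
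By Lemma 4.1, it suffices to see that the limit curve lies in $P$. This is clear for a side in $Z$. For a side of $I\times J$, a limit point outside $P$ would continue a $V$-orbit beyond $J$. In the same way, $\omega_v\to0$ at finite vertical sides.

*Step 2: $D'$ is a strip or a half-plane.* If $D'$ has no conical side, it is a rectangle. After reversing both $u$ and $v$ if necessary, $\omega_u<0$ somewhere, and $\omega_u$ decreases upwards. This contradicts (5.1) if the top side is finite, and Lemma 4.2 if it is not.

So there is a conical side. Passing to the mirror image replaces $\omega$ by $\pi-\omega$ and exchanges the two conical types. We may therefore assume that $\omega=0$ on $u+v=0$ and that $D'\subset\{u+v>0\}$. Cauchy uniqueness gives $\omega(u,v)=-\omega(-v,-u)$. Hence $J=-I$, and this side lies on a diagonal of the square $I\times J$.

A horizontal or vertical line in $Z$ would meet the diagonal, and $\omega$ would be constant on it. Then $\omega$ would vanish on the line and on its reflection, hence everywhere. A conical line of slope $1$ would also meet the diagonal, where $\eta=\xi$. Both are impossible, so
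$$D'=\{0<u+v<t_0\}\cap(I\times J),\qquad 0<t_0\le\infty .$$

Suppose that $u_1=\inf I$ is finite. On the small triangle $\Delta=\{u+v>0,\ u<u_1+\varepsilon,\ v<-u_1\}$, (5.1) gives
$$\omega(u,v)=\kappa\int_{-v}^u\int_v^{-u_1}\sin\omega(u',v')\,dv'\,du' .$$
Thus $\sup_\Delta\omega\le\kappa\varepsilon^2\sup_\Delta\omega$, which is impossible for small $\varepsilon$. The other endpoint is symmetric, so $I=J=\mathbb R$.

*Step 3: periodicity.* On the diagonal, $G=G_0$ and $x=p$ are constant. Put $\mu(u)=\omega_u(u,-u)\ge0$, which is not identically zero. Writing a prime for $\partial_u-\partial_v$, we have there
$$\xi'=-\mu\,\nu\times\xi,\qquad \nu'=2\tau\,\xi\times\nu. \tag{5.2}$$
By (4.5), $\langle\xi,x\rangle$ strictly increases upwards from the diagonal, and $\langle\eta,x\rangle$ strictly decreases to the right. Therefore $\xi=\eta\ne\pm p$ on the diagonal. A zero of $c\ge0$ there would have $c'=0$ and force $\xi=\pm p$. So $c>0$.

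The plane curve $\nu/c$ has velocity $2\tau c^{-2}\,\xi\times p$. Its direction angle $\vartheta$ is strictly monotone, because
$$(\xi\times p)\times(\xi'\times p)=-\mu c\,p .$$
If $\vartheta$ were bounded as $u\to\infty$, a tail of this curve would be a strictly convex arc. The corresponding tail of $\nu$ would meet each great circle at most twice, and would have finite length by Crofton's formula. This contradicts $|\nu'|=2\tau$.

Hence there are two parameters with $\mu>0$ at which $\vartheta$ agrees modulo $2\pi$. Since
$$x(u,t-u)=p+t\,\xi(u)\times p+O(t^2),$$
small half-neighbourhoods of these two diagonal points cover a common sector at $p$. The vectors $x_u$ from the two point in nearly the same direction. So two distinct points of $D$ represent the same point of $M$.

By uniqueness of flows and analyticity, the net is invariant under the translation between these points. This translation preserves $D$, so it is parallel to the diagonal. Let $(\ell,-\ell)$, with $\ell>0$, be the least such period.

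*Step 4: $\ell\le2\pi$.* Define
$$\mathcal A(t)=\int_0^\ell\langle\xi-\eta,x\rangle(u,t-u)\,du .$$
Then $\mathcal A(0)=0$. Periodicity and (4.5) give $\mathcal A'(t)=\int_0^\ell c\sin\omega\,du>0$ for $0<t<t_0$. By (4.3), $\mathcal A$ is the spherical area swept out by one period. A finite $t_0$ would be a second conical side, where $\mathcal A(t_0)=0$. Thus $t_0=\infty$.

If two points of $D$ have the same image under $x$, they are related by a translation or a point reflection that preserves $x$ and $D$. No point reflection preserves a half-plane. So $x$ is injective modulo the period, and $\mathcal A\le4\pi$.

Lemma 4.2, applied in both variables, gives $\omega_u,\omega_v\ge0$. By periodicity, $\omega$ converges uniformly to a positive constant as $u+v\to\infty$. Since
$$0\le\omega_u=\mu(u)-\kappa\int_{-u}^v\sin\omega\,dv',$$
this constant is $\pi$. Moreover, $\omega_u$ decreases in $v$ and its integral over $0\le u\le\ell$ tends to zero. So $\omega_u\to0$ boundedly, for almost every $u$.

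On the closed curves $u\mapsto(u,t-u)$ we therefore have $\int|\xi'|\to0$ and $\xi+\eta\to0$. Along a sequence $t\to\infty$, $\xi$ converges to a constant $\zeta$, and $x$ converges to a solution of $y'=2\zeta\times y$. All but countably many vertical half-lines in $D'$ are complete $V$-orbits. By Lemma 4.3, $y$ lies in $P$, so $y\equiv\pm\zeta$. Since $\mathcal A>0$, the sign is positive and $\mathcal A\to2\ell$. Thus $\ell\le2\pi$.

*Step 5: rigidity.* By (4.2) and periodicity, the integral
$$\int_0^\ell\big[\omega_u^2-2\kappa(1+\cos\omega)\big](u,t-u)\,du$$
is independent of $t$. It tends to zero as $t\to\infty$, so $\int_0^\ell\mu^2\,du=4\kappa\ell$.

Fenchel's theorem [6] says that a closed regular space curve has total curvature at least $2\pi$. Apply it to the curve $\nu$ in (5.2), and then use the Cauchy–Schwarz inequality:
$$2\pi\le\int_0^\ell\sqrt{\mu^2+4\tau^2}\,du\le\ell\sqrt{4\kappa+4\tau^2}=\ell\le2\pi .$$
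Equality holds throughout, so $\mu\equiv2\sqrt\kappa$. This determines $\omega$, which depends only on $u+v$.

By (5.2), $w=\mu\nu-2\tau\xi$ is a constant unit vector on the diagonal. Uniqueness of nets gives
$$\xi(u+r,v-r)=e^{-r\hat w}\xi(u,v),\qquad x(u+r,v-r)=e^{-r\hat w}G(u,v)G_0^{-1}e^{r\hat w}p .$$
Pass to the limit of Step 4, in which both left sides tend to $\zeta$. The first identity shows that $e^{r\hat w}$ fixes $\zeta$. The second then shows that it fixes $p$. As $c>0$ on the diagonal, $p=w$.

The net is now determined by $\kappa$, the frame $(\xi,\nu)$ at the origin, and a rotation $G_0$ with $G_0e_3=w$. Changing the last two replaces $s$ by an equivalent section. So there is at most one section, up to equivalence and mirror image, and $s_{\pm\lambda}$ supply it. $\square$

## 6. CONCLUSION

Among smooth sections with finitely many poles, flatness forces axial symmetry. The two antipodal poles in the construction of [5] can be neither merged nor brought closer without losing flatness, and the variance factor $1/\sin\theta$ cannot be lowered. If the support of the density contains a closed hemisphere, no flat section is smooth near all of it.

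Allowing other constant curvatures adds exactly the range $0<\kappa\le1/4$. Every real-analytic section of constant curvature with finitely many poles is axial or spiral, up to equivalence. We have not determined whether Theorem 5.2 holds for sections that are merely smooth, or whether Theorem 4.5 extends to singular sets of zero length.
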